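\documentclass[a4paper,11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amsfonts,amssymb,dsfont}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\X}{{\cal X}}
\newcommand{\Su}{{\cal S}}
\newcommand{\Pb}{{\mathbb{P}}}
\newcommand{\Eb}{{\mathbb{E}}}
\newcommand{\one}{\mathds{1}}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}
\title{Consistency of the recursive kernel regression estimator\\ for arbitrary ergodic responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether recursive kernel regression estimators remain consistent when only the dependence of the covariates is restricted, the pairs of covariates and responses being merely stationary and ergodic. We prove almost sure convergence at almost every point, with no smoothness, mixing or martingale condition on the responses. The result covers every design law in finite dimension, and functional designs that satisfy a maximal inequality. For independent or polynomially $\beta$-mixing covariates it requires $\Eb|Y|\ln^+|Y|<\infty$. For bounded responses, it is enough that the covariate has finite mutual information with its own past. Counterexamples show that both logarithmic conditions are sharp and that exceptional points cannot be avoided.\bigskip

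\noindent{\bf Classcode:} 62G08, 62G20, 62L12, 60G10, 37A30.
\end{abstract}

\section{Introduction}\label{intro}
This paper is about kernel estimation of $r(\chi)=\Eb(Y_0|\X_0=\chi)$ from a time series $(\X_t,Y_t)$, where $Y_t$ is real and $\X_t$ is a vector or a curve. The standard account of the functional case is Ferraty and Vieu \cite{FV}. Amiri et al. \cite{ACT} introduced a family of recursive estimators for independent functional data, and Amiri and Thiam \cite{AT} studied it for dependent data. The mixing hypothesis (H5)(i) of \cite{AT} has an unusual feature: it is stated for the covariates only. The proofs given there use mixing of the pairs, as is customary (see Masry \cite{Masry}). Our question is whether a hypothesis on the covariates alone can be enough. Some link between time averages and expectations is needed, so we ask the pairs to be stationary and ergodic. The errors may then have arbitrarily long memory, and may depend on the whole past and future of the covariates.

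Without any hypothesis on the covariates, no procedure is consistent for all ergodic processes (Adams and Nobel \cite{AN}, Nobel \cite{Nobel}). Yakowitz et al. \cite{YGKM} and Morvai et al. \cite{MKN} obtained consistency with special estimators, which use a known bound on the Lipschitz constant or on the variation of $r$. Gy\"orfi and Masry \cite{GM} proved strong $L^1$ consistency of recursive density estimators for ergodic data having a conditional density given the past. Delecroix and Rosa \cite{DR} and, for functional data, La\"{\i}b and Louani \cite{LL} treated kernel regression for ergodic data by martingale methods. These need hypotheses on the responses given the past of the pairs, typically that the errors are martingale differences. Hanneke \cite{Han} allows arbitrary responses under conditions on the covariates only, but his results concern the average loss of an online learning rule. In ergodic theory, Bourgain \cite{Bou} and Donoso et al. \cite{DMS} proved pointwise theorems along random times and along visits to shrinking targets. In our terms, they deal with errors that are independent of the covariate process.

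We show that a weak hypothesis on the covariates is enough: the estimators of \cite{ACT,AT}, without modification, converge almost surely at almost every point. We also find the sharp moment condition for this. To our knowledge the result is new even for independent covariates and bounded responses. The proof replaces the responses, which sit at the sampled points $(t,\X_t)$, by a stationary field defined at all points $(t,x)$ and having nearly the same kernel averages. The problem then becomes one of differentiation in two parameters, time and space.

Section \ref{model} describes the model. Section \ref{results} contains the assumptions and the results, and Section \ref{proofs} the proofs.

\section{Recursive regression estimate with ergodic responses}\label{model}
Let $(\X_t,Y_t)_{t\in\mathbb Z}$ be a stationary process with values in ${\cal E}\times\mathbb R$, where $({\cal E},\|\cdot\|)$ is a separable Banach space. A separable semi-normed space reduces to this case by passing to the quotient and completing. Let $\mu$ be the law of $\X_0$ and $\Su$ its support. For $\chi\in\Su$ put $F_\chi(h)=\mu({\cal B}(\chi,h))$, where ${\cal B}(\chi,h)$ is the closed ball. For $\ell\in[0,1]$, the estimator of \cite{ACT,AT} is
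$$r_n^{[\ell]}(\chi)=\frac{\sum_{i=1}^nY_i\,F_\chi(h_i)^{-\ell}K(\|\chi-\X_i\|/h_i)}{\sum_{i=1}^nF_\chi(h_i)^{-\ell}K(\|\chi-\X_i\|/h_i)},$$
with $0/0=0$. For $\ell=0$ it does not involve $F_\chi$.

We measure the dependence of the covariates by one random integer. For $q\geq1$ let $Z_q=(\X_{-q},\X_{-2q},\ldots)$. Let $\nu_q$ be the law of $(Z_q,\X_0)$ and $\nu_q^0$ the product of its two marginals. Let $p_q$ be the likelihood ratio given by the Lebesgue decomposition: $\nu_q=p_q\nu_q^0$ on $\{p_q<\infty\}$, and $\nu_q^0(p_q=\infty)=0$. Set
$$D_q=\{p_q(Z_q,\X_0)\leq q\},\qquad N=\inf\{q\geq1:\ D_q\text{ occurs}\}.$$
Thus $N$ is the first lag $q$ at which the past multiplies the likelihood of the present covariate by at most $q$. It does not involve the responses, and $N=1$ for independent covariates.

\section{Assumptions and main results}\label{results}
\subsection{Assumptions}
\begin{enumerate}
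\item[(A1)] The process $(\X_t,Y_t)$ is stationary and ergodic, and $\Eb|Y_0|<\infty$.
\item[(A2)] $K$ is nonincreasing on $[0,1]$ and zero elsewhere, with $K(0)=1$ and $\kappa:=K(1)>0$.
\item[(A3)] We have $h_n\downarrow0$ and, for $\mu$-almost every $\chi$,
\begin{enumerate}
\item[(i)] $nF_\chi(h_n)\to\infty$;
\item[(ii)] there is $\delta=\delta(\chi)>0$ such that $nF_\chi(h_n)\geq\delta n^\delta$ for all $n$.
\end{enumerate}
\item[(A4)] There is a constant $C_0$ such that
\begin{enumerate}
\item[(i)] $\int_{{\cal B}(x,h_n)}F_\chi(h_n)^{-1}\mu(d\chi)\leq C_0$ for all $x\in\Su$ and all $n$;
\item[(ii)] $\mu({\cal M}g>\lambda)\leq C_0\lambda^{-1}\int|g|d\mu$ for all $g\in L^1(\mu)$ and $\lambda>0$, where
$${\cal M}g(\chi)=\sup_nF_\chi(h_n)^{-1}\int_{{\cal B}(\chi,h_n)}|g|\,d\mu.$$
\end{enumerate}
\end{enumerate}
Assumptions (A3) and (A4) concern only the bandwidths and the marginal law $\mu$. In dimension $d$, with $h_n=n^{-\xi/d}$ and $0<\xi<1$, they hold for \emph{every} $\mu$. Indeed, $\liminf_{h\to0}F_\chi(h)/h^d>0$ almost everywhere (Devroye \cite{Dev}), (A4)(i) follows by covering a ball with balls of half its radius, and (A4)(ii) follows from Besicovitch's covering theorem. This includes curves compared through a projection semi-norm. In any space, (A4) holds when $F_\chi(2h)\leq cF_\chi(h)$ uniformly in $\chi$ and $h$ (see Heinonen \cite{Hei}), which is the case of fractal-type small ball probabilities. Part (i) alone holds as soon as $c_1\phi(h)\leq F_\chi(h)\leq c_2\phi(h)$ on $\Su$, however fast $\phi$ decreases at zero. No regularity of $r$ is assumed.

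\subsection{Main results}
Our main result is the following.

\begin{theorem}\label{th1}
Assume (A1)--(A4) and
\begin{equation}\label{mom}
\Eb\left[(1+|Y_0|)\ln(N+|Y_0|)\right]<\infty.
\end{equation}
Then, for $\mu$-almost every $\chi$ and every $\ell\in[0,1]$, $r_n^{[\ell]}(\chi)\to r(\chi)$ almost surely.
\end{theorem}

Let $\beta(q)$ be the coefficient of absolute regularity between $\sigma(\X_t,t\leq-q)$ and $\sigma(\X_0)$. It is at most the usual $\beta$-mixing coefficient of the covariates.

\begin{corollary}\label{cor}
Condition \eqref{mom} holds in each of the following cases.
\begin{enumerate}
\item[(a)] $\Eb|Y_0|\ln^+|Y_0|<\infty$ and $\beta(q)=O(q^{-\rho})$ for some $\rho>0$.
\item[(b)] $\Eb|Y_0|\ln^+|Y_0|<\infty$, ${\cal E}=\mathbb R^d$, $\Eb\|\X_0\|^\rho<\infty$ for some $\rho>0$, and $\X_0$ has a uniformly bounded conditional Lebesgue density given $(\X_t)_{t<0}$.
\item[(c)] $Y_0$ is bounded, and either $\sum_q\beta(q)/q<\infty$ or the mutual information between $\X_0$ and $(\X_t)_{t<0}$ is finite.
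\end{enumerate}
\end{corollary}

Case (b) involves no mixing condition, and it contains all nondeterministic real Gaussian designs, including those with long memory. Theorem \ref{th1} needs neither the martingale structure of \cite{DR,LL} nor the known smoothness bound of \cite{YGKM,MKN}. Unlike the results for mixing pairs, it gives no rate. For the integrated error, the logarithms and the maximal inequality can be dropped.

\begin{theorem}\label{th2}
Assume (A1), (A2), (A3)(i), (A4)(i) and $N<\infty$ a.s. If $\ell<1$, assume also that there is a function $\phi$ such that, for almost every $\chi$, the sequence $F_\chi(h_n)/\phi(h_n)$ is bounded away from $0$ and $\infty$. Then, almost surely, $r_n^{[\ell]}\to r$ in $\mu$-measure. If $Y_0$ is bounded, $\int(r_n^{[\ell]}-r)^2d\mu\to0$ almost surely and in mean.
\end{theorem}

The extra assumption for $\ell<1$ is a weak form of the factorization $F_\chi(h)=\phi(h)f_1(\chi)$ of \cite{Masry,AT}. By Lemma \ref{tail} below, $N$ is finite if $\beta(q)\to0$ at any rate, or if $\X_0$ has a conditional density with respect to $\mu$ given the past covariates. So a condition of the type used in \cite{GM} for density estimation already suffices for regression with arbitrary ergodic responses.

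In the next two theorems $\mu$ is uniform on $[0,1]$, $h_n=n^{-\xi}$ with $0<\xi<1$, $K$ satisfies (A2), and $\ell\in[0,1]$ is fixed. In particular (A3) and (A4) hold. The first theorem shows that the logarithm in \eqref{mom} is sharp in each of its two arguments.

\begin{theorem}\label{th3}
Let $\psi:[0,\infty)\to[1,\infty)$ be nondecreasing, with $\psi(y)=o(\ln y)$ as $y\to\infty$. There are two processes satisfying (A1), in which $Y_0$ is independent of $\X_0$, so that $r\equiv\Eb Y_0$, with the following properties.
\begin{enumerate}
\item[(a)] In the first, the $\X_t$ are independent, $Y_0\geq0$ and $\Eb[Y_0\psi(Y_0)]<\infty$. For every $\chi\in[0,1]$, $\limsup_nr_n^{[\ell]}(\chi)=\infty$ a.s.
\item[(b)] In the second, $Y_0\in\{0,1\}$, $N<\infty$ and $\Eb\psi(N)<\infty$. For every $\chi\in[0,1]$, $\limsup_nr_n^{[\ell]}(\chi)>\Eb Y_0$ a.s.
\end{enumerate}
\end{theorem}

For independent pairs, a first moment is enough for the pointwise strong consistency of recursive kernel estimates (Walk \cite{Walk}). The factor $\ln|Y_0|$ is therefore the price of arbitrary dependence in the responses. Note that Theorem \ref{th2} applies to both examples. Our last result shows that the exceptional set in Theorem \ref{th1} cannot be removed, even for constant $r$, and that geometric weak dependence of the covariates cannot replace the condition on $N$.

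\begin{theorem}\label{th4}
In each of the following cases there is a process satisfying (A1), with $Y_t\in\{-1,1\}$, such that $\limsup_nr_n^{[\ell]}(\chi)=1$ and $\liminf_nr_n^{[\ell]}(\chi)=-1$ a.s.:
\begin{enumerate}
\item[(a)] at one prescribed point $\chi\in[0,1]$, with independent covariates and $r\equiv0$;
\item[(b)] at almost every $\chi$, with $\X_t=(\X_{t-1}+\eta_t)/2$, where the $\eta_t$ are independent and uniform on $\{0,1\}$.
\end{enumerate}
\end{theorem}

By part (a), results at a prescribed point, such as those of \cite{AT}, do need more than ergodicity of the pairs. The design in (b) is the classical autoregression that is not strongly mixing (Andrews \cite{And}). We do not know whether strong mixing of the covariates would suffice in Theorem \ref{th1} in the absence of both absolute regularity and conditional densities.

\section{Proofs}\label{proofs}
We work on the path space $(\Omega,\Pb)$, with shift $\theta$, and put $\Pi=\Pb\otimes\mu$. For $\chi,x\in\Su$ set
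$$K_i(\chi,x)=\frac{K(\|\chi-x\|/h_i)}{F_\chi(h_i)},\qquad\tau_i(\chi)=\int K_i(\chi,x)\mu(dx)\in[\kappa,1],\qquad\bar\tau_n=\frac1n\sum_{i=1}^n\tau_i.$$
Assumption (A4)(i) gives
\begin{equation}\label{dual}
\int K_i(\chi,x)\mu(d\chi)\leq C_0.
\end{equation}
For $U\in L^1(\Pb)$ and $u\in L^1(\Pi)$, put $r_U(x)=\Eb(U|\X_0=x)$, $\bar u(x)=\Eb u(\cdot,x)$ and
$$A_nU(\omega,\chi)=\frac1n\sum_{i=1}^nU(\theta^i\omega)K_i(\chi,\X_i),\qquad B_nu(\omega,\chi)=\frac1n\sum_{i=1}^n\int u(\theta^i\omega,x)K_i(\chi,x)\mu(dx).$$
Let $\Delta_nU=A_nU-\bar\tau_nr_U$. The weights $w_i=F_\chi(h_i)^{1-\ell}$ are nonincreasing, and $W_n:=\sum_{i\leq n}w_i\geq nw_n\geq nF_\chi(h_n)$. Summation by parts gives
\begin{equation}\label{abel}
\Delta_n^{[\ell]}U:=\frac1{W_n}\sum_{i=1}^nw_i\left[U(\theta^i\omega)K_i(\chi,\X_i)-\tau_ir_U\right]=\sum_{j=1}^n\frac{j(w_j-w_{j+1}\one_{\{j<n\}})}{W_n}\,\Delta_jU,
\end{equation}
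and this is a convex combination. The denominator of $r_n^{[\ell]}$, divided by $W_n$, is at least $\kappa+\Delta_n^{[\ell]}1$. Hence
\begin{equation}\label{ratio}
|r_n^{[\ell]}-r|\leq\frac{|\Delta_n^{[\ell]}Y_0|+|r|\,|\Delta_n^{[\ell]}1|}{\kappa-|\Delta_n^{[\ell]}1|}\qquad\text{whenever }|\Delta_n^{[\ell]}1|<\kappa.
\end{equation}
We use three standard tools. Here and below, the $\epsilon_t$ are independent fair signs, independent of everything else.
\begin{itemize}
\item \emph{Minimax theorem} \cite{Fan}. If $\cal C$ is compact and convex, $\cal D$ is convex, and $\Lambda:{\cal C}\times{\cal D}\to\mathbb R$ is affine in each variable and continuous in the first, then $\min_{\cal C}\sup_{\cal D}\Lambda=\sup_{\cal D}\min_{\cal C}\Lambda$.
\item \emph{Symmetrization and contraction} (\cite{LT}, \cite[Lemma 26.9]{SSBD}). For finitely many independent $\X^*_t$ and a countable, uniformly bounded class of families $H=(H_t)$,
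$$\Eb\sup_H\sum_t[H_t(\X^*_t)-\Eb H_t(\X^*_t)]\leq2\,\Eb\sup_H\sum_t\epsilon_tH_t(\X^*_t).$$
For a bounded set of vectors $v$ and $1$-Lipschitz maps $\varphi_t$, $\Eb\sup_v\sum_t\epsilon_t\varphi_t(v_t)\leq\Eb\sup_v\sum_t\epsilon_tv_t$.
\item \emph{McDiarmid's inequality} \cite{McD}. If a function $J$ of $n$ independent variables changes by at most $c/n$ when one variable is changed, then $\Pb(|J-\Eb J|>\varepsilon)\leq2e^{-2n\varepsilon^2/c^2}$.
\end{itemize}

\subsection{Preliminary lemmas}
\begin{lemma}\label{tail}
For $q\geq2$, $\Pb(N>q)\leq2\beta(q)$. If $\X_0$ has a conditional density $p(\cdot)$ with respect to $\mu$, given a $\sigma$-field that contains $\sigma(\X_t,t<0)$, then $\Pb(N>q)\leq2\Pb(p(\X_0)>q/2)$ for $q\geq1$.
\end{lemma}
{\it Proof.} Let $H=\{p_q>q\}$. Then $\Pb(N>q)\leq\nu_q(H)$ and $\nu_q^0(H)\leq\nu_q(H)/q$. The first claim follows from $\nu_q(H)\leq\beta(q)+\nu_q^0(H)$, and the second from $\nu_q(H)\leq\Pb(p(\X_0)>q/2)+(q/2)\nu_q^0(H)$. \hfill$\square$\medskip

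The next lemma is a form of rejection sampling. A coupling of this kind is used in online learning by Haghtalab et al. \cite{HRS}.

\begin{lemma}\label{coupling}
Let $T=\{q,2q,\ldots,Jq\}$. On an extension of $\Omega$ there are independent variables $\X_t^*$, $t\in T$, with law $\mu$, such that for every measurable $H\geq0$ on $\Omega\times\Su$ and every $t\in T$,
$$\Eb\left[\one_{D_q}(\theta^t\omega)H(\omega,\X_t)\right]\leq q\,\Eb H(\omega,\X_t^*).$$
\end{lemma}
{\it Proof.} Put $\pi=q^{-1}p_q\one_{\{p_q\leq q\}}\in[0,1]$ and $Z^t=Z_q\circ\theta^t$. For each $t\in T$ we use fresh auxiliary randomness. Toss a coin with success probability $1/q$. If it succeeds and $\theta^t\omega\in D_q$, put $\X_t^*=\X_t$. Otherwise draw $\X_t^*$ from the probability proportional to $(1-\pi(Z^t,x))\mu(dx)$. The stated inequality is immediate.

Given $Z^t$ and the auxiliary variables used before time $t$, the first case contributes $\pi(Z^t,x)\mu(dx)$ to the law of $\X_t^*$. The second case has the complementary probability, so it contributes $(1-\pi(Z^t,x))\mu(dx)$. The conditional law of $\X_t^*$ is thus $\mu$. The earlier $\X_s^*$ are functions of the conditioning variables, and independence follows. \hfill$\square$\medskip

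In Lemmas \ref{rad}--\ref{cont} we assume (A1), (A2), (A3)(i) and (A4)(i). Fix $n_0\geq1$ and $0<\delta\leq1$, and let $S_\delta=\{\chi:nF_\chi(h_n)\geq\delta n^\delta\text{ for all }n\}$. For a sequence $a=(a_n)$ of functions on $\Su$, define
$$\nn{a}_1=\int_{S_\delta}\sup_{n\geq n_0}|a_n|\,d\mu,\qquad\nn{a}_2=\sup_{n\geq n_0}\int|a_n|\,d\mu.$$
For independent $\X_1^*,\X_2^*,\ldots$ with law $\mu$, put $\zeta_n(\chi)=n^{-1}\sum_{i\leq n}\epsilon_iK_i(\chi,\X_i^*)$ and $R_k=\Eb\nn{\zeta}_k$, $k=1,2$.

\begin{lemma}\label{rad}
We have $R_1\leq c_\delta n_0^{-\delta/2}$, where $c_\delta$ depends only on $\delta$, and $R_2\to0$ as $n_0\to\infty$.
\end{lemma}
{\it Proof.} The sequence $n\zeta_n(\chi)$ is a martingale with second moment at most $n/F_\chi(h_n)$. By Doob's inequality,
$$\Eb\max_{j\leq n\leq2j}|\zeta_n(\chi)|\leq4\,[2jF_\chi(h_{2j})]^{-1/2}.$$
Summing over $j=n_0,2n_0,4n_0,\ldots$ proves the first claim. Next let $J_n=\int|\zeta_n|d\mu$. Then
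$$\Eb J_n\leq\int\min\{1,[nF_\chi(h_n)]^{-1/2}\}\mu(d\chi)\to0.$$
By \eqref{dual}, $J_n\leq C_0$, and changing one pair $(\epsilon_i,\X_i^*)$ changes $J_n$ by at most $2C_0/n$. McDiarmid's inequality gives $J_n\to0$ a.s., and dominated convergence gives $R_2\to0$. \hfill$\square$\medskip

The following lemma is the main step. It is a stationary analogue of the dense model theorem of Green and Tao \cite{GT}. The idea of proving such statements by duality is due to Gowers \cite{Gow} and Reingold et al. \cite{RTTV}, and the passage to a finite time window is Calder\'on's transference \cite{Cal}.

\begin{lemma}\label{dense}
Let $k\in\{1,2\}$ and let $U$ be any random variable with $0\leq U\leq b\one_{D_q}$. There is a measurable $u:\Omega\times\Su\to[0,bq]$ such that
$$\bar u=r_U\quad\mu\text{-a.e.}\qquad\text{and}\qquad\Eb\nn{(A_nU-B_nu)_n}_k\leq2bq^2R_k.$$
\end{lemma}
{\it Proof.} The set ${\cal C}=\{u:0\leq u\leq bq\}$ is convex and weakly compact in $L^2(\Pi)$. For $n_1\geq n_0$, let $\nn{\cdot}$ denote the seminorm $\nn{\cdot}_k$ with $n$ restricted to $[n_0,n_1]$, and put
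$$\Phi_{n_1}(u)=\Eb\nn{(A_nU-B_nu)_n}+n_1\int|r_U-\bar u|\,d\mu.$$
This function is convex and, by \eqref{dual}, continuous in norm. So the sets $\{u\in{\cal C}:\Phi_{n_1}(u)\leq2bq^2R_k\}$ are weakly compact. They decrease with $n_1$, and any common point has the required properties. It suffices to show that each of them is nonempty.

\emph{Duality.} We have $\nn{a}=\max_{\gamma\in{\cal G}}\sum_{n=n_0}^{n_1}\int\gamma_na_nd\mu$. Here $\cal G$ is the convex set of families $\gamma=(\gamma_n)$ with $\sum_n|\gamma_n|\leq\one_{S_\delta}$ if $k=1$, and with $\sum_n\|\gamma_n\|_\infty\leq1$ if $k=2$. A maximizer is given by the sign of $a_n$ at the first maximal index, so it can be chosen measurably in $\omega$. Therefore $\Phi_{n_1}(u)=\sup_{g_0,g}\Lambda(u;g_0,g)$, where
$$\Lambda(u;g_0,g)=\int g_0(r_U-\bar u)\,d\mu+\sum_{n=n_0}^{n_1}\int g_n\,(A_nU-B_nu)\,d\Pi.$$
The supremum is over nonrandom $g_0:\Su\to[-n_1,n_1]$ and jointly measurable $g=(g_n)_{n_0\leq n\leq n_1}$ with $g(\omega,\cdot)\in{\cal G}$ for all $\omega$. By stationarity, $\Lambda=\Eb[U\,G(\omega,\X_0)]-\int uG\,d\Pi$, where $G$ is the bounded function
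$$G(\omega,x)=g_0(x)+\sum_{n=n_0}^{n_1}\frac1n\sum_{i=1}^n\int g_n(\theta^{-i}\omega,\chi)K_i(\chi,x)\mu(d\chi).$$
By the minimax theorem, we need only prove that $\min_{u\in\cal C}\Lambda\leq2bq^2R_k$ for each fixed $(g_0,g)$. Take $u=bq\one_{\{G>0\}}$, and then use stationarity and Lemma \ref{coupling}:
\begin{align}
\min_{u\in\cal C}\Lambda&\leq b\,\Eb\left[\one_{D_q}G^+(\omega,\X_0)\right]-bq\int G^+d\Pi\nonumber\\
&\leq\frac{bq}J\,\Eb\sum_{t\in T}\left[G^+(\theta^t\omega,\X_t^*)-\int G^+(\theta^t\omega,x)\mu(dx)\right].\label{window}
\end{align}

\emph{A uniform bound.} Let $I=\{1-n_1,\ldots,Jq\}$. For $\gamma=(\gamma^s)_{s\in I}\in{\cal G}^I$ and $t\in T$, put
$$v_\gamma(t,x)=\sum_{n=n_0}^{n_1}\frac1n\sum_{i=1}^n\int\gamma_n^{t-i}(\chi)K_i(\chi,x)\mu(d\chi).$$
With $\gamma^s=g(\theta^s\omega,\cdot)$ we have $G(\theta^t\omega,x)=g_0(x)+v_\gamma(t,x)$ for all $t\in T$. We bound the sum in \eqref{window} by its supremum over all $\gamma\in{\cal G}^I$. This supremum is a function of the independent variables $\X_t^*$ alone. By dominated convergence, it can be taken over a countable subset that is dense for the $L^1(\mu)$ norm. Now apply symmetrization, and then contraction with the maps $y\mapsto(g_0(\X_t^*)+y)^+$. The expectation in \eqref{window} is at most
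$$2\,\Eb\sup_\gamma\sum_{t\in T}\epsilon_tv_\gamma(t,\X_t^*)=2\sum_{s\in I}\Eb\nn{\zeta^s},\qquad\text{where }\ \zeta^s_n(\chi)=\frac1n\sum_{\substack{1\leq i\leq n\\ s+i\in T}}\epsilon_{s+i}K_i(\chi,\X^*_{s+i}).$$
The equality holds because the $\gamma^s$ are optimized separately. Each $\zeta^s$ is a copy of $\zeta$ from which some independent centered terms have been removed, so $\Eb\nn{\zeta^s}\leq R_k$ by Jensen's inequality. Thus $\min_u\Lambda\leq2bq(Jq+n_1)R_k/J$, and we let $J\to\infty$. \hfill$\square$\medskip

For the averages $B_nu$, time and space can be treated one after the other, as in the theorem of Jessen et al. \cite{JMZ} on strong differentiation.

\begin{lemma}\label{cont}
(a) If $u$ is bounded, then $\int|B_nu-\bar\tau_n\bar u|\,d\mu\to0$ a.s.

(b) If (A4)(ii) holds and $\int|u|\ln^+|u|\,d\Pi<\infty$, then $B_nu-\bar\tau_n\bar u\to0$ $\Pi$-a.e.
\end{lemma}
{\it Proof.} With $e_i(\omega,\chi)=\int[u(\omega,x)-u(\omega,\chi)]K_i(\chi,x)\mu(dx)$, we have
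\begin{equation}\label{split}
B_nu-\bar\tau_n\bar u=\frac1n\sum_{i=1}^n\tau_i(\chi)\left[u(\theta^i\omega,\chi)-\bar u(\chi)\right]+\frac1n\sum_{i=1}^ne_i(\theta^i\omega,\chi).
\end{equation}
Fix $\chi$ with $nF_\chi(h_n)\to\infty$. By (A2), both $F_\chi(h_i)$ and $\tau_iF_\chi(h_i)$ are nonincreasing in $i$. Hence
$$\sum_{i<n}|\tau_{i+1}-\tau_i|\leq\sum_{i<n}|\ln\tau_{i+1}-\ln\tau_i|\leq2\ln\frac1{\kappa F_\chi(h_n)}=o(n).$$
We claim that $n^{-1}\sum_{i\leq n}\tau_i(V\circ\theta^i-\Eb V)\to0$ a.s. for every $V\in L^1(\Pb)$. Summation by parts proves this when $V=c+V'\circ\theta-V'$ with $V'$ bounded. Such functions are dense in $L^1(\Pb)$ by ergodicity. For any $V$, the upper limit of the absolute value is at most $2\Eb|V|$ by Birkhoff's theorem, and the claim follows. So the first term in \eqref{split} tends to zero $\Pi$-a.e. In case (a) it is bounded, hence it also tends to zero in $L^1(\mu)$, almost surely.

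For the second term we use Maker's extension of Birkhoff's theorem: if $V_i\to0$ a.s. and $\Eb\sup_i|V_i|<\infty$, then $n^{-1}\sum_{i\leq n}V_i\circ\theta^i\to0$ a.s. (apply Birkhoff's theorem to $\sup_{i\geq j}|V_i|$ and let $j\to\infty$). Note that $e_i(\omega,\cdot)\to0$ boundedly when $u(\omega,\cdot)$ is bounded and continuous, and that such functions are dense in $L^1(\mu)$.

In case (a), the linear maps $u(\omega,\cdot)\mapsto e_i(\omega,\cdot)$ have norm at most $C_0+1$ on $L^1(\mu)$. Thus $V_i=\int|e_i|d\mu$ tends to zero and is uniformly bounded, and Maker's theorem applies.

In case (b), $\sup_i|e_i|\leq{\cal M}u+|u|$, where $\cal M$ acts on the second variable. By (A4)(ii) and density, $e_i\to0$ $\Pi$-a.e. Also, (A4)(ii) gives $\mu({\cal M}g>2\lambda)\leq C_0\lambda^{-1}\int_{\{|g|>\lambda\}}|g|d\mu$. Integrating over $\lambda>1$, we get $\int{\cal M}g\,d\mu\leq2+2C_0\int|g|\ln^+|g|\,d\mu$. So $\sup_i|e_i|\in L^1(\Pi)$, and Maker's theorem applies to $V_i=e_i(\cdot,\chi)$ for almost every $\chi$. \hfill$\square$\medskip

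The last lemma is used for Theorem \ref{th3} and is stated in its setting. It adapts the constructions of Saks \cite{Saks} and Stokolos \cite{Sto} for differentiation along rectangles. Our rectangles have length $n$ in time and width $h_n$ in space. Write $I_i={\cal B}(\chi,h_i)\cap[0,1]$, so that $h_i\leq|I_i|\leq2h_i$. We say that a stationary Markov chain is \emph{refreshed at rate} $\varrho>0$ if at each step it is redrawn from its marginal law with probability $\varrho$, and otherwise does not move. Such chains are mixing in the sense of ergodic theory. So any stationary function of countably many independent chains of this type is ergodic.

\begin{lemma}\label{field}
Let $m,n_*\geq1$. There are independent stationary processes $a(t)$ and $z(t,x)$, $x\in[0,1]$, with values in $\{0,1\}$ and built from independent refreshed chains, and integers $n_*\leq n_1<\cdots<n_m$, such that
\begin{enumerate}
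\item[(i)] $\Eb a(t)=\Eb z(t,x)=\int_0^1z(t,y)dy=2^{-m}$;
\item[(ii)] $\Pb(a(t)=1\text{ for some }0\leq t\leq n_*)\leq2^{1-m}$;
\item[(iii)] for every $\chi\in[0,1]$, $\Pb\left(\max_kQ_{n_k}\geq1/4\right)\geq m2^{-m-2}$, where
$$Q_n=\frac{2^m}n\sum_{i=1}^n\frac{a(i)}{|I_i|}\int_{I_i}z(i,x)\,dx.$$
\end{enumerate}
\end{lemma}
{\it Proof.} Let $L$ be a large even integer and $n_k=L^{2k}$. For $1\leq j\leq m$ take independent chains $a_j$ and $\Theta_j$. The chain $a_j$ is uniform on $\{0,1\}$ and refreshed at rate $L^{1-2j}$. The chain $\Theta_j$ is uniform on $[0,1]$ and refreshed at rate $L^{-2m-1}$. Let $M_j$ be the largest power of two not exceeding $L^{\xi(2j-1)}$, and let $z_j(t,x)$ be the indicator that the fractional part of $M_jx+\Theta_j(t)$ is less than $1/2$. Put $a=\prod_ja_j$ and $z=\prod_jz_j$.

For large $L$ each ratio $M_{j+1}/M_j$ is an even integer. By downward induction on $k<m$, the function $\prod_{j>k}z_j(t,\cdot)$ then has period $1/M_{k+1}$ and mean $2^{k-m}$. The case $k=0$ gives the last equality in (i), and the expectations in (i) follow from independence. The probability in (ii) is at most $2^{-m}+mn_*/L$, so (ii) holds for large $L$.

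Fix $1\leq k\leq m$. For $n_k/2<i\leq n_k$ we have $L^{-2k\xi}\leq h_i\leq2L^{-2k\xi}$. As $L\to\infty$, each of the following events has probability tending to one, uniformly in $\chi$.
\begin{itemize}
\item No $\Theta_j$, and no $a_j$ with $j>k$, is refreshed during $[0,n_k]$.
\item For $j\leq k$, the function $z_j(0,\cdot)$ is constant on $I_{n_k/2}$. Indeed $M_jh_{n_k/2}\leq2L^{-\xi}$.
\item The average of $\prod_{j\leq k}a_j(i)$ over $n_k/2<i\leq n_k$ is at least $\frac34 2^{-k}$. Indeed its mean is $2^{-k}$, and the covariance at lag $s$ is at most $k(1-L^{1-2k})^s$, so its variance is $O(1/L)$.
\end{itemize}
Moreover, if $k<m$ and $i\leq n_k$, then $M_{k+1}|I_i|\geq L^\xi/2$. So for large $L$ the average of $\prod_{j>k}z_j(0,\cdot)$ over $I_i$ is at least $\frac34 2^{k-m}$; this is trivial for $k=m$. Consider
$$E_k=\{a_k(0)=0,\quad a_j(0)=1\text{ for }j>k,\quad z_j(0,\chi)=1\text{ for }j\leq k\}.$$
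On the intersection of $E_k$ with the three events above, $Q_{n_k}\geq\frac12(\frac34)^2>\frac14$. The events $E_1,\ldots,E_m$ are disjoint and each has probability $2^{-m-1}$. This proves (iii) for large $L$. \hfill$\square$

\subsection{Proofs of the main results}
\subsubsection{Proof of Theorem \ref{th1}}
By \eqref{abel}, \eqref{ratio}, Toeplitz's lemma and Fubini's theorem, it suffices to prove that $\Delta_nU\to0$ $\Pi$-a.e. for $U\in\{1,Y_0^+,Y_0^-\}$. By (A3)(ii), it suffices to do so on $\Omega\times S_\delta$ for a fixed $\delta$.

First suppose that $0\leq U\leq b\one_{D_q}$. For any $n_0$, take $u$ from Lemma \ref{dense} with $k=1$. Since $\bar u=r_U$,
\begin{equation}\label{dec}
\Delta_nU=(A_nU-B_nu)+(B_nu-\bar\tau_n\bar u).
\end{equation}
By Lemmas \ref{rad} and \ref{cont}(b), the integral of $\limsup_n|\Delta_nU|$ over $\Omega\times S_\delta$ is at most $2c_\delta bq^2n_0^{-\delta/2}$. As $n_0$ is arbitrary, $\Delta_nU\to0$ a.e. on $\Omega\times S_\delta$.

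Now let $U\in\{1,Y_0^+,Y_0^-\}$. For integers $q,b\geq1$ put $U_{q,b}=U\one_{\{N=q,\ b-1<U\leq b\}}$. Then $0\leq U_{q,b}\leq b\one_{D_q}$. By \eqref{mom}, $U=\sum_{q,b}U_{q,b}$ and
\begin{equation}\label{layers}
\sum_{q,b}\ln(2bq)\,\Eb U_{q,b}<\infty.
\end{equation}
Let $u_{q,b}$ be given by Lemma \ref{dense} for $U_{q,b}$, with $k=1$ and $n_0=\lceil(bq)^{8/\delta}\rceil$. In particular $\int u_{q,b}\,d\Pi=\Eb U_{q,b}$. For $n<n_0$ we have
$$A_nU_{q,b}\leq\sum_{i<n_0}i^{-1}U_{q,b}(\theta^i\omega)K_i(\chi,\X_i),$$
and similarly for $B_nu_{q,b}$. Using \eqref{dual} for $n<n_0$, and Lemmas \ref{rad} and \ref{dense} for $n\geq n_0$, we obtain
$$\int_{\Omega\times S_\delta}\sup_{n\geq1}|A_nU_{q,b}-B_nu_{q,b}|\,d\Pi\leq2C_0(1+\ln n_0)\,\Eb U_{q,b}+\frac{2c_\delta}{(bq)^2}.$$
By \eqref{layers}, the right side is summable over $(q,b)$. For each $(q,b)$, the difference $A_nU_{q,b}-B_nu_{q,b}$ tends to zero a.e. on $\Omega\times S_\delta$, by the first step, \eqref{dec} and Lemma \ref{cont}(b). Put $u=\sum_{q,b}u_{q,b}$, which is integrable and satisfies $\bar u=r_U$. Dominated convergence for series gives $A_nU-B_nu\to0$ a.e. on $\Omega\times S_\delta$.

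By \eqref{dec} and Lemma \ref{cont}(b), it remains to show that $u\ln^+u$ is integrable. Consider a point where $2<u<\infty$, and put $s=(u/2)^{1/3}$. There are at most $s^2$ pairs with $bq\leq s$, and together they contribute at most $s^3=u/2$ to $u$. The other pairs contribute at least $u/2$, so that
$$\sum_{q,b}\ln(bq)\,u_{q,b}\geq\frac u2\ln s=\frac u6\ln\frac u2.$$
The left side is integrable by \eqref{layers}. \hfill$\square$

\subsubsection{Proof of Corollary \ref{cor}}
Suppose that $\Eb N^\varepsilon<\infty$ for some $\varepsilon>0$. The inequality $y\ln v\leq y\ln y+v$, with $y=1+|Y_0|$ and $v=N^\varepsilon$, shows that \eqref{mom} then follows from $\Eb|Y_0|\ln^+|Y_0|<\infty$. In case (a), Lemma \ref{tail} gives such an $\varepsilon$. In case (b), $\mu$ has a Lebesgue density $f$, and the conditional density with respect to $\mu$ satisfies $p\leq c/f$. For any $y>0$,
$$\Pb(p(\X_0)>q/2)\leq\Pb(f(\X_0)<2c/q)\leq\Pb(\|\X_0\|>y)+c'y^d/q.$$
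Taking $y=q^{1/(2d)}$, we again get a polynomial bound on the tail of $N$ from Lemma \ref{tail}. In case (c), we need $\sum_q\Pb(N>q)/q<\infty$. This follows from Lemma \ref{tail}, since finite mutual information implies that $p$ exists and $\Eb\ln^+p(\X_0)<\infty$. \hfill$\square$

\subsubsection{Proof of Theorem \ref{th2}}
If $0\leq U\leq b\one_{D_q}$, then \eqref{dec}, Lemma \ref{dense} with $k=2$ and Lemma \ref{cont}(a) give $\Eb\limsup_n\int|\Delta_nU|d\mu\leq2bq^2R_2$. Letting $n_0\to\infty$ and using Lemma \ref{rad}, we get
\begin{equation}\label{L1}
\int|\Delta_nU|\,d\mu\to0\quad\text{a.s.}
\end{equation}
Since $N<\infty$, these variables span a dense subspace of $L^1(\Pb)$. For any $V\in L^1(\Pb)$, \eqref{dual} and Birkhoff's theorem give $\limsup_n\int|\Delta_nV|d\mu\leq(C_0+1)\Eb|V|$. So \eqref{L1} holds for all $U\in L^1(\Pb)$. With \eqref{ratio}, this proves convergence in measure for $\ell=1$.

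Let $\ell<1$ and $U\geq0$, and put $\Delta^*_s=\max_{2^s\leq j<2^{s+1}}|\Delta_jU|$. The sequence $j\Delta_jU+jr_U$ is nondecreasing in $j$. Comparing $j$ with its two neighbours in a grid of mesh $2^{s-k}$, we get, for $s\geq k$,
$$\Delta_s^*\leq2\sum_{i=0}^{2^k}|\Delta_{2^s+i2^{s-k}}U|+2^{-k}r_U.$$
Since $k$ is arbitrary, \eqref{L1} implies that $\int\Delta_s^*d\mu\to0$ a.s. In \eqref{abel}, the coefficients with $2^s\leq j<2^{s+1}$ add up to at most $2^{s+1}w_{2^s}/W_n$, and $W_n\geq\sum_{2^s\leq n}2^{s-1}w_{2^s}$. With $y_s=2^s\phi(h_{2^s})^{1-\ell}$, it follows that
$$|\Delta_n^{[\ell]}U|\leq c(\chi)\,\frac{\sum_{2^s\leq n}y_s\Delta_s^*}{\sum_{2^s\leq n}y_s},\qquad\text{where }c(\chi)<\infty\text{ a.e.}$$
The $y_s$ do not depend on $\chi$ and tend to infinity, so the fraction tends to zero in $L^1(\mu)$, almost surely. Hence $\Delta_n^{[\ell]}U\to0$ in $\mu$-measure, and we conclude by \eqref{ratio}. The last assertion follows by dominated convergence, because $|r_n^{[\ell]}|\leq\|Y_0\|_\infty$. \hfill$\square$

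\subsubsection{Proof of Theorem \ref{th3}}
Put $c_1=(1-\xi)\kappa/16$ and fix $0<\varepsilon<c_1/(c_1+2)$. For each integer $\lambda\geq1$ choose $m$ with $\lambda\psi(\lambda2^{m+1})\leq\varepsilon2^{-\lambda-1}m$, and list the pair $(\lambda,m)$ exactly $\lceil2^m/m\rceil$ times. This gives a sequence $(\lambda_v,m_v)_{v\geq1}$ such that
\begin{equation}\label{choice}
\lambda_v\to\infty,\qquad\sum_vm_v2^{-m_v}=\infty,\qquad\sum_v\lambda_v\psi(\lambda_v2^{m_v+1})2^{-m_v}\leq\varepsilon.
\end{equation}
Take independent fields $(a^v,z^v)$ from Lemma \ref{field}, with $m=m_v$. Choose $n_*^v$ larger than all the integers attached to the previous fields, and so large that $\sum_vm_v4^{m_v}(n_*^v)^{\xi-1}<\infty$. Given all the fields, draw independent variables $\X_t^v$, $t\in\mathbb Z$, $v\geq0$. Here $\X_t^0$ is uniform, and $\X_t^v$ has density $2^{m_v}z^v(t,\cdot)$ for $v\geq1$. Both processes below are stationary functions of independent refreshed chains and independent uniform variables, hence ergodic.

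For (a), put
$$\X_t=\X_t^0,\qquad Y_t=\sup_v\lambda_v2^{m_v}a^v(t)z^v(t,\X_t).$$
Given $\X_0$, the indicators $a^v(0)z^v(0,\X_0)$ are independent with summable means $4^{-m_v}$. So the supremum is attained, $Y_0$ is independent of $\X_0$, and $\Eb[Y_0\psi(Y_0)]\leq\varepsilon$ by \eqref{choice}.

For (b), let $V_t$ be the largest $v$ with $a^v(t)=1$, and $V_t=0$ if there is none. It is finite since $\sum_v2^{-m_v}\leq\varepsilon$. Put
$$\X_t=\X_t^{V_t},\qquad Y_t=\one_{\{V_t>0\}}.$$
By Lemma \ref{field}(i) and the independence of the $a^v$ and the $z^v$, the variable $\X_0$ is uniform and independent of $V_0$. Also $\Eb Y_0\leq\varepsilon$. Given the fields and the draws made at negative times, $\X_0$ has a density bounded by $2^{m_{V_0}}$, where $m_0=0$. Lemma \ref{tail} gives $\Pb(N>q)\leq2\Pb(2^{m_{V_0}+1}>q)$. So $N<\infty$, and $\Eb\psi(N)<\infty$ by \eqref{choice}.

Now fix $\chi$. In cases (a) and (b) respectively, set
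$$\hat Q_n^v=\frac{2^{m_v}}n\sum_{i=1}^na^v(i)z^v(i,\X_i^0)\frac{\one_{I_i}(\X_i^0)}{|I_i|},\qquad\hat Q_n^v=\frac1n\sum_{i=1}^na^v(i)\frac{\one_{I_i}(\X_i^v)}{|I_i|}.$$
Given the fields, $\hat Q_n^v$ has mean $Q_n^v$ and variance at most $4^{m_v}n^{\xi-1}$. By Chebyshev's inequality and the Borel--Cantelli lemma, almost surely $|\hat Q_n^v-Q_n^v|\leq1/8$ for all large $v$ and all $n\in\{n_1^v,\ldots,n_{m_v}^v\}$. By Lemma \ref{field}(iii), \eqref{choice} and the independence of the fields, there are almost surely infinitely many $v$ with $Q_n^v\geq1/4$ for one of these $n$. For such pairs $(v,n)$ with $v$ large, $\hat Q_n^v\geq1/8$.

In case (a) this gives $A_nY_0\geq\kappa\lambda_v/8$. In case (b), Lemma \ref{field}(ii) and the Borel--Cantelli lemma show that, for large $v$, all $a^{v'}$ with $v'>v$ vanish on $[0,n]$. Then $a^v(i)=1$ implies $\X_i=\X_i^v$ and $Y_i=1$ for $1\leq i\leq n$, so $A_nY_0\geq\kappa/8$.

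We have $1\leq w_i/w_n\leq2(n/i)^\xi$ for $i\leq n$. Hence $W_n\leq2nw_n/(1-\xi)$, and
$$\varphi_n:=\frac1{W_n}\sum_{i=1}^nw_iY_iK_i(\chi,\X_i)\geq\frac{1-\xi}2A_nY_0.$$
The variables $K_i(\chi,\X_i^0)$ are independent, with means at most $1$ and variances at most $i^\xi$. By Kolmogorov's strong law and summation by parts as in \eqref{abel}, $W_n^{-1}\sum_{i\leq n}w_iK_i(\chi,\X_i^0)\leq2$ for large $n$. In case (a) we get $r_n^{[\ell]}(\chi)\geq\varphi_n/2\geq c_1\lambda_v/2$ along our pairs $(v,n)$. In case (b), $\X_i=\X_i^0$ whenever $Y_i=0$, so along these pairs
$$r_n^{[\ell]}(\chi)\geq\frac{\varphi_n}{\varphi_n+2}\geq\frac{c_1}{c_1+2}>\varepsilon\geq\Eb Y_0.$$
This proves both parts. \hfill$\square$

\subsubsection{Proof of Theorem \ref{th4}}
The estimator is a weighted mean of the $Y_i$. Before normalization, the weight of $Y_i$ is at least $\kappa$ if $\X_i\in I_i$ and is zero otherwise. For both designs and every $\chi$, almost surely $\X_i\in I_i$ infinitely often. For independent covariates this follows from $\sum_ih_i=\infty$. In case (b) the binary digits of $\X_t$ are $\eta_t,\eta_{t-1},\ldots$ Put $i_s=\lfloor s^{1/\xi}\rfloor$. If the first $\lceil\log_2s\rceil$ digits of $\X_{i_s}$ and $\chi$ agree, then $\X_{i_s}\in I_{i_s}$. These events have probability at least $1/(2s)$, and they are independent for large $s$, so infinitely many occur. Consequently, in both cases, the share of the total weight carried by observations outside a fixed neighbourhood of $\chi$ tends to zero a.s.

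(a) Let $\rho_1=1$. Given $\rho_j$, choose $n_j$, larger than the preceding ones, so that with probability at least $1-2^{-j}$ the observations with $|\X_i-\chi|\leq\rho_j$ carry a share at least $1-2^{-j}$ at time $n_j$. Put $\rho_{j+1}=\min(\rho_j/2,2^{-j}/n_j)$. Let $\sigma_j(t)$ be fair signs refreshed at rate $2^{-j}/n_j$, these chains being independent of each other and of the covariates. Define $Y_t=\sigma_j(t)$ when $\rho_{j+1}<|\X_t-\chi|\leq\rho_j$. The process is ergodic and $r\equiv0$. With probability at least $1-3\cdot2^{-j}$, up to time $n_j$ the sign $\sigma_j$ does not move and no covariate comes within $\rho_{j+1}$ of $\chi$. By the Borel--Cantelli lemma, $r_{n_j}^{[\ell]}(\chi)-\sigma_j(0)\to0$ a.s. The $\sigma_j(0)$ are independent fair signs, which proves (a).

(b) Cut the binary digits of $x$ into consecutive blocks of odd lengths $d_1=1,d_2,\ldots$ Let $s_j(x)=\pm1$ record the majority in block $j$, and put $\pi_j=s_1\cdots s_j$. The signs $s_j(\X_t)$ and $s_j(\X_{t-1})$ can differ only if their $d_j-1$ common digits are tied, which has probability at most $d_j^{-1/2}$.

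Suppose $d_1,\ldots,d_j$ are chosen. The function $\pi_j$ is locally constant outside a finite set. So we can choose $n_j$, larger than the preceding ones, such that the estimator computed at time $n_j$ from the responses $\pi_j(\X_i)$ is within $2^{-j}$ of $\pi_j(\chi)$, outside a set of $\Pi$-measure $2^{-j}$. Then choose $d_{j+1}\geq4^jn_j^2$.

Let $Y_0$ be a fair sign independent of the covariates, and define $Y_t$ for all $t\in\mathbb Z$ by
$$Y_tY_{t-1}=\prod_{j\geq1}s_j(\X_t)s_j(\X_{t-1}).$$
Almost surely, only finitely many factors differ from $1$. The process $(\X_t,Y_t)$ is stationary, since $Y_1$ is again a fair sign independent of the covariates. With probability at least $1-n_j\sum_{k>j}d_k^{-1/2}\geq1-2^{1-j}$, we have $Y_i=Y_0\pi_j(\X_0)\pi_j(\X_i)$ for all $1\leq i\leq n_j$. By the Borel--Cantelli lemma,
$$r_{n_j}^{[\ell]}(\chi)-Y_0\pi_j(\X_0)\pi_j(\chi)\to0\qquad\Pi\text{-a.e.}$$
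Under $\mu$ the $\pi_j(\chi)$ are independent fair signs. So for almost every path, the upper and lower limits are $1$ and $-1$ at almost every $\chi$. Almost every ergodic component of the process inherits this property. It also has the same covariate law, because that law is ergodic. Any such component is the required example. \hfill$\square$

\end{document}
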